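# The exact price of guaranteed variance reduction in adaptive importance sampling for extreme quantile estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive importance sampling for a quantile of a stochastic black box model is known to be asymptotically no worse than crude Monte Carlo sampling, provided the conditional failure probability is known or accurately modeled. We remove this proviso and ask for a guarantee at every sample size. We consider procedures that estimate the exceedance probability unbiasedly and consistently at every threshold, for every simulator with a continuous output distribution. With $n$ runs, their variance at the $(1-\alpha)$-quantile must be at most $1+e^{-rn}$ times that of crude Monte Carlo, whatever the simulator. For fixed $\alpha$ and every $r>0$, we determine the local minimax asymptotic variance under this requirement and construct a procedure that attains it for all simulators. It is the smaller of the variance of proportional stratification and the value of a convex design problem with a Kullback–Leibler constraint at every threshold. If $r\ge\log\{1/(1-\alpha)\}$, importance sampling gains nothing over proportional stratification, and this boundary is sharp for $\alpha\le1/4$. If the tolerated excess decays subexponentially, an explicit two-stage procedure attains the Neyman bound without a metamodel or smoothness conditions.

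**KEYWORDS** local minimax risk, Monte Carlo sampling, reliability, stratification, variance reduction

## 1 | INTRODUCTION

This paper asks how much variance reduction is available in estimating an extreme quantile of a stochastic computer model, when the method must never be noticeably worse than crude Monte Carlo (CMC) sampling. The question matters in reliability problems such as the assessment of wind turbine loads. There the runs are expensive, and an analyst cannot repeat the experiment to find out whether the sampler was badly aimed.

An input vector $\mathbf X$ has a known density $p$. Given $\mathbf X=\mathbf x$, a black box returns a random output $Y$ with an unknown conditional law. Write $s_y(\mathbf x)=\mathbb P(Y>y\mid \mathbf X=\mathbf x)$ and $\langle g\rangle=\int g(\mathbf x)p(\mathbf x)\,d\mathbf x$. The probability of exceedance (POE) and the $(1-\alpha)$-quantile are

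$$\mathbb P(Y>y)=\langle s_y\rangle,\qquad y_\alpha=\inf\{y:\langle s_y\rangle\le\alpha\}.$$

Pan, Byon, Ko, and Lam (2020) proposed an adaptive importance sampling (IS) method whose POE estimator $\widehat P_n$ is unbiased and consistent at every threshold. Their Theorem 2 states that, as the number $n$ of runs grows,

$$\lim_{n\to\infty} n\,\mathrm{Var}[\widehat P_n(y_\alpha)]\le\alpha(1-\alpha),\tag{1}$$

where the right side is the value for CMC. Their sampler uses the exact function $s_y$. Their Theorem 3 allows a metamodel instead, if its uniform error vanishes at a polynomial rate. The guarantee therefore needs knowledge of the black box and holds only in the limit. It also leaves open how small the limit can be.

We replace (1) by the requirement

$$n\,\mathrm{Var}[\widehat P_n(y_\alpha)]\le(1+e^{-rn})\,\alpha(1-\alpha)\quad\text{for every $n$ and every simulator.}\tag{2}$$

Our results concern unbiased procedures and simulators with continuous output distributions.

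- Theorem 1 is the main result. For fixed $\alpha$ and each $0<r\le\infty$, it identifies the local minimax asymptotic variance of consistent procedures that satisfy (2). One procedure attains this value for all simulators.
- Theorem 2 gives an explicit procedure with a finite-sample bound. If $e^{-rn}$ is replaced by a tolerance that tends to zero subexponentially, this procedure has the smallest limiting variance possible for an unbiased procedure. In particular, it satisfies (1) with no metamodel.
- Theorem 3 is a finite-sample converse. It gives the budget that is needed before any substantial gain over proportional stratification is possible.

Section 2 discusses earlier work. Section 3 presents the procedures and their properties, Section 4 solves an example, and Section 5 summarizes. The proofs are in the Appendix.

## 2 | BACKGROUND AND LITERATURE REVIEW

### 2.1 | Importance sampling with stochastic black box computer models

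Put $s=s_{y_\alpha}$ and $\sigma^2=s(1-s)$. The variances of ideal Neyman allocation (Neyman, 1934) and of ideal proportional stratification are

$$V_*=\langle\sigma\rangle^2\ \le\ V_{\rm prop}=\langle\sigma^2\rangle\ \le\ \alpha(1-\alpha).$$

Choe, Byon, and Chen (2015) derived the IS density and replication numbers on which the method of Pan et al. (2020) is built. With $m$ inputs and $n_T$ runs per iteration, the limit computed in Appendix A5 of Pan et al. (2020) can be written as

$$\frac1m\Big\{\big\langle\sqrt{\sigma^2+n_Ts^2}\big\rangle^2-n_T\alpha^2\Big\}+\frac{m-1}mV_*.\tag{3}$$

By Minkowski's inequality, (3) is at least $V_*$, with equality only if $s$ is almost surely constant on $\{s>0\}$.

Chen and Choe (2019) learn the IS density from a pilot sample, for a known threshold and under parametric or smoothness conditions. They attain the case $m=n_T=1$ of (3). For quantiles, Egloff and Leippold (2010) prove consistency of adaptive IS. He, Jiang, Lam, and Fu (2024) prove central limit theorems when a good family of samplers is supplied.

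### 2.2 | Adaptive allocation and protection against poor designs

The benchmark $V_*$ is not new. Learning a Neyman allocation is studied by Étoré and Jourdain (2010) and Carpentier and Munos (2013). Armstrong (2022) proves efficiency bounds of this type for general adaptive experiments.

Learning can also do harm, as Cai and Rafi (2022) show for small pilots. Defensive mixtures limit the harm to a constant factor (Hesterberg, 1995; Owen & Zhou, 2000). Li, Zrnic, and Candès (2025) construct active sampling rules designed to be no worse than uniform sampling. Lin, Ham, and Bojinov (2026) characterize the instances on which a pilot-based allocation wins in finite samples. Yamin (2026) chooses a two-arm allocation from a confidence set and certifies its regret with high probability. Algorithm 2 below uses a certificate in the same spirit.

These works do not determine the best variance that is compatible with (2). Our converse arguments draw on the Cramér–Rao identity, the constrained risk idea of Brown and Low (1996), and the integration by parts behind the van Trees inequality (Gill & Levit, 1995).

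## 3 | METHODOLOGY

### 3.1 | Procedures and designs

A *simulator* $\kappa$ is a conditional law of $Y$ given $\mathbf X$ that satisfies the following condition.

**Assumption 1** *When $\mathbf X$ has density $p$, the cdf of $Y$ is continuous.*

A *procedure* chooses inputs $\mathbf X_1,\dots,\mathbf X_n$ sequentially, possibly at random, and observes the outputs $Y_1,\dots,Y_n$. It returns a nonnegative, nonincreasing, right-continuous function $\widehat P_n$. It may use $p$, $\alpha$, $n$ and any fixed metamodel, but it learns about $\kappa$ only from the runs.

The procedure is *unbiased* if $E\widehat P_n(y)=\langle s_y\rangle$ for every $y$ and every simulator. A sequence of procedures is *consistent* if $\widehat P_n(y)\to\langle s_y\rangle$ in probability for every $y$ and every simulator. Define the scaled variance and the worst-case *inflation* by

$$v_n(\kappa)=n\,\mathrm{Var}_\kappa[\widehat P_n(y_\alpha)],\qquad \rho_n=\sup_\kappa\frac{v_n(\kappa)}{\alpha(1-\alpha)}-1 .$$

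Let $\bar Z(y)=n^{-1}\sum_i\mathbb I(Y_i>y)$ be the unweighted exceedance frequency. Call a simulator *flat* if $s\equiv\alpha$.

**Lemma 1** *For an unbiased procedure, any simulator, any $y$ and any bounded measurable $g$,*

$$E\Big[\widehat P_n(y)\sum_{i=1}^ng(\mathbf X_i)\{\mathbb I(Y_i>y)-s_y(\mathbf X_i)\}\Big]=\langle g\,s_y(1-s_y)\rangle.\tag{4}$$

*If the simulator is flat, then*

$$E[\widehat P_n(y_\alpha)-\bar Z(y_\alpha)]^2\le\rho_n\,\alpha(1-\alpha)/n.\tag{5}$$

Under (2), a procedure may therefore use importance weights at a threshold only when its data are exponentially unlikely under every simulator that is flat there. This suggests the following definitions.

A *design* is a function $w\ge0$ with $\langle w\rangle=1$. It corresponds to the IS density $wp$. Let $\mathrm{kl}(u,v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}$. With the convention $0/0=0$, put

$$V(w;u)=\Big\langle\frac{u(1-u)}{w}\Big\rangle,\qquad D_y(w)=\langle w\,\mathrm{kl}(s_y,\alpha)\rangle,\qquad D(w)=\inf_yD_y(w),$$

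$$V_r(\kappa)=\min\Big\{V_{\rm prop},\ \inf_{w:\,D(w)>r}V(w;s)\Big\}.\tag{6}$$

The infimum over an empty set is $\infty$. The inner problem in (6) is convex, because $D$ is concave. We measure the distance between simulators by $\mathrm{dist}(\kappa,\kappa')=\sup_y\langle|s_y-s'_y|\rangle$.

### 3.2 | Adaptive sampling with compensation

Fix nested partitions of the input space into $K=2,4,8,\dots$ strata of equal probability, such that stratum averages of integrable functions converge in $L^1(p)$. Preimages of dyadic boxes under the Rosenblatt transform have this property. A run *in stratum $j$* draws its input from $p$ conditioned on that stratum.

We identify vectors in $\mathbb R^K$ with functions that are constant on strata. Let $\theta_j(y)$ be the average of $s_y$ over stratum $j$, and put $\theta=\theta(y_\alpha)$. For a sample $\mathcal S$, let $\theta^{\mathcal S}_j(y)$ be its exceedance frequency in stratum $j$, and put

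$$\|\mathcal S-\mathcal S'\|=\max_j\sup_y|\theta_j^{\mathcal S}(y)-\theta_j^{\mathcal S'}(y)|.$$

A *block* is a sample with $b$ runs in each stratum.

Both of our algorithms start from a pilot block $\mathcal B$. They set $\hat\theta=\theta^{\mathcal B}(\hat y)$, where $\hat y$ is the empirical $(1-\alpha)$-quantile of $\mathcal B$. They then draw a main sample $\mathcal M$ with $N_j\ge1$ runs in stratum $j$, where $\sum_jN_j=Ka$. Its design is $w_j=N_j/a$. The usual two-stage estimator is

$$\widetilde P_n(y)=\frac1n\Big\{\sum_{i\notin\mathcal M}\mathbb I(Y_i>y)+a\sum_{j=1}^K\theta_j^{\mathcal M}(y)\Big\}.\tag{7}$$

The difficulty is that the allocation must be chosen long before strong evidence against flat simulators is available. If the main sample contradicts the pilot, Lemma 1 tells us to return $\bar Z$, which is biased. Algorithm 1 cancels this bias by sampling: it tilts the last run by a tiny amount whose expectation is exactly what is needed.

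**Algorithm 1.** *Compensated adaptive sampling with exponent $r$*

Initialization: If $n<n_0(\alpha)$, a constant fixed in Appendix A2, use CMC. Otherwise let $K$ be the largest power of two not exceeding $\log n$. Set $b=\lceil\sqrt n\,\rceil$ and $\eta=n^{-1/5}$, and write $n=K(2b+a)+\ell$ with $1\le \ell\le K$.

1. Draw two pilot blocks $\mathcal B$ and $\mathcal B'$. Put $\widehat D(w)=\inf_y\langle w\,\mathrm{kl}(\theta^{\mathcal B}(y),\alpha)\rangle$.
2. Call an allocation eligible if $\min_jw_j\ge1/K$ and either $w\equiv1$ or $\widehat D(w)\ge r+1/K$. Choose an eligible allocation that minimizes $V(w;\hat\theta)$, breaking ties by a fixed rule. Put $\Delta=\Delta(\mathcal B)=(N_j-a)_j$ and draw $\mathcal M$.
3. Let $\iota=(\iota_1,\dots,\iota_K)$ range over all selections of one main run from each stratum. Let $\mathcal M_\iota$ be $\mathcal M$ with those runs removed. Let $c_\iota$ be the proportion of blocks $\mathcal S\subset\mathcal M_\iota$ with $\|\mathcal S-\mathcal B\|\le\eta$, and put $h_\iota=c_\iota\,\mathbb I(\|\mathcal M_\iota-\mathcal B\|\le2\eta)$.
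4. Let $(\mathcal S,\mathcal S')$ range over all ordered splits of $\mathcal B\cup\mathcal B'$ into two blocks, and let "ave" denote an equally weighted average. Put
$$\xi=\operatorname*{ave}_{(\mathcal S,\mathcal S')}\Delta(\mathcal S)\,\mathbb I(\|\mathcal S-\mathcal S'\|>\eta)+\Delta\operatorname*{ave}_\iota(c_\iota-h_\iota).$$
Make $\ell-1$ runs from $p$. Make the last run in stratum $j$ with probability $1/K-\xi_j$.
5. Return
$$\widehat P_n(y)=\bar Z(y)-\frac1n\operatorname*{ave}_\iota\ h_\iota\sum_{j=1}^K\Delta_j\,\mathbb I(Y_{\iota_j}>y).$$

The estimator equals (7) when all $h_\iota=1$, and it equals $\bar Z$ when all $h_\iota=0$.

### 3.3 | Asymptotic properties

**Theorem 1** *Fix $\alpha\in(0,1)$ and $r\in(0,\infty]$, with $e^{-\infty}=0$.*

*(a) Algorithm 1 is unbiased and consistent, returns a survival function, and has $\rho_n\le e^{-rn}$ for every $n$. For every simulator $\kappa$, it satisfies $v_n(\kappa)\to V_r(\kappa)$. Moreover, $\limsup_nv_n(\kappa_n)\le V_r(\kappa)$ whenever $\mathrm{dist}(\kappa_n,\kappa)\to0$.*

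*(b) Let an unbiased and consistent sequence of procedures have $\rho_n\le e^{-rn}$ for all large $n$. Then, for every simulator $\kappa$ and every $\varepsilon>0$,*

$$\liminf_{n\to\infty}\ \sup_{\mathrm{dist}(\kappa',\kappa)<\varepsilon}v_n(\kappa')\ \ge\ V_r(\kappa).$$

Thus $V_r$ is exactly the local minimax variance under (2). The next result describes its two extremes.

**Corollary 1** *For every simulator, $V_r=V_{\rm prop}$ if $r\ge\log\{1/(1-\alpha)\}$, and $V_r\downarrow V_*$ as $r\downarrow0$.*

### 3.4 | Finite-sample bounds and implementation summary

Algorithm 1 serves to establish attainability. Its constant $n_0(\alpha)$ is very large, and its averages are expensive to compute. For subexponential tolerances a much simpler procedure is enough.

**Algorithm 2.** *Certified two-stage sampling with tolerance $\tau\in(0,1]$*

Initialization: Choose $K$, $b\ge1$ and $a\ge2$ with $n=K(a+b)+\ell$ and $0\le\ell<K$. Put $M=Kb$, $x=K+\log(n/\tau)$ and $\omega=3\sqrt{\alpha x/M}+3x/M$.

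1. Draw $\mathcal B$. Put $u_j=\{\hat\theta_j(1-\hat\theta_j)\}^{1/2}+\sqrt\omega$ and $U=\frac a{a-1}\langle u\rangle^2$.
2. If $U\le\alpha(1-\alpha)$, choose integers $N_j\ge(a-1)u_j/\langle u\rangle$ with sum $Ka$. Otherwise take $N_j=a$.
3. Draw $\mathcal M$, make $\ell$ runs from $p$, and return (7).

**Theorem 2** *(a) Algorithm 2 is unbiased. For every simulator, with $\bar\sigma_K=\langle\sqrt{\theta(1-\theta)}\rangle$,*

$$v_n\le\tau\alpha(1-\alpha)+\min\Big\{\alpha(1-\alpha),\ \frac a{a-1}(\bar\sigma_K+2\sqrt\omega)^2+\frac{n-Ka}{n}\,\alpha(1-\alpha)\Big\}.$$

*In particular, $\rho_n\le\tau$.*

*(b) Fix $\alpha$, and let $\tau=\tau_n\to0$ with $\log(1/\tau_n)=o(n)$. Take $K\to\infty$ with $K=o(n)$ and $b=\lceil\sqrt{nx}/K\rceil$, and use CMC while this leaves $a<2$. The resulting sequence is consistent, and $v_n\to V_*$ for every simulator.*

Part (b) gives the conclusion of Theorems 2 and 3 of Pan et al. (2020), for a different algorithm and without their information about $s_y$. Its limit is never larger than (3), and the next theorem shows that it is optimal.

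**Theorem 3** *Every unbiased procedure with $n$ runs satisfies, for every simulator,*

$$\sqrt{v_n}\ \ge\ \max\Big\{\sqrt{V_*},\ \sqrt{V_{\rm prop}}-\tfrac12\sqrt{\rho_n(1-\alpha)^{2-n}}\Big\}.$$

**Remark 1** By Theorem 3, the bound $v_n\le V_{\rm prop}/4$ requires $(n-2)\log\{1/(1-\alpha)\}\ge\log(V_{\rm prop}/\rho_n)$. In Theorem 2(a), the ratio $\omega/\alpha$ is small once $M\alpha$ is large compared with $K+\log(n/\tau)$. Both bounds compare the expected number of CMC failures with the logarithm of the reciprocal tolerance.

**Corollary 2** *Suppose that the cdf of $Y$ has a derivative $f>0$ at $y_\alpha$, and let $\hat y_n=\inf\{y:\widehat P_n(y)\le\alpha\}$. Then $\sqrt n(\hat y_n-y_\alpha)$ converges in distribution to $N(0,V/f^2)$. Here $V=V_r$ for Algorithm 1, and $V=V_*$ for Algorithm 2 with the parameters of Theorem 2(b).*

## 4 | EXAMPLE

Let $\alpha\le1/4$, and let $X$ be uniform on $[0,1]$. Let $I$ be the interval of length $\pi<2\alpha$ centered at $1-\alpha$. Put $Y=X$ when $X\notin I$, and let $Y$ be uniform on $I$ when $X\in I$.

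Then $y_\alpha=1-\alpha$. The function $s$ equals $1/2$ on $I$ and is $0$ or $1$ elsewhere. Hence $V_*=\pi^2/4$ and $V_{\rm prop}=\pi/4$.

Put $L=\log\{1/(1-\alpha)\}$ and $L'=\log(1/\alpha)$, and note that $L\le\alpha L'$. Suppose that a design puts masses $t_0,t_1,t_2$ below, in and above $I$. For $y\notin I$ we have $D_y(w)\ge L$, with equality for $y>1$. The minimum over $y\in I$ is $t_0L+t_2L'$. Therefore

$$D(w)=\min\{L,\ t_0L+t_2L'\}.$$

Also $V(w;s)\ge\pi^2/(4t_1)$, with equality when $w$ is constant on $I$. Maximizing $t_1$ subject to $D(w)>r$ gives

$$V_r=\begin{cases}V_*/(1-r/L'),&0<r<L,\\ V_*/\pi,&r\ge L.\end{cases}$$

Every positive exponent thus has a cost, so Theorem 2(b) has no locally uniform analog with exponential tolerances. The boundary $L$ in Corollary 1 is also sharp. For $\alpha=\pi=10^{-4}$, the optimal variance jumps at $r=L$ from about $2.5\times10^{-9}$ to $2.5\times10^{-5}$.

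## 5 | SUMMARY

For unbiased and consistent procedures at a fixed level $\alpha$, we have found the exact local asymptotic cost of the finite-sample guarantee (2). A subexponential tolerance costs nothing in the limit. A tolerance of $(1-\alpha)^n$ or less rules out any gain over proportional stratification. Between these extremes the answer is (6).

The converse results rely on unbiasedness and say nothing about biased POE estimators. It also remains open to attain $V_r$ by a computationally practical method, and to find the exact trade-off when $\alpha$ tends to zero with $n$.

## APPENDIX: PROOFS AND DERIVATIONS

### A1 | Preliminary facts and proof of Lemma 1

*Monotone families.* Let $u_y$ be functions that are nonincreasing in $y$, and let $\langle u\rangle=\alpha$. Since $\langle|u_{y'}-u_y|\rangle=|\langle u_{y'}\rangle-\langle u_y\rangle|$, the triangle inequality gives

$$\langle|u_{y'}-u|\rangle\le2\langle|u_y-u|\rangle+|\langle u_{y'}\rangle-\alpha|.\tag{A1}$$

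The pilot has no ties almost surely, so $|\langle\hat\theta\rangle-\alpha|\le1/(Kb)$.

*Averaging.* Let $\kappa^K$ be the simulator with conditional POE $\theta(y)$. It has the same output law as $\kappa$. For designs that are constant on strata, Jensen's inequality gives

$$V(w;\theta)\ge V(w;s),\qquad D(w;\kappa^K)\le D(w;\kappa).\tag{A2}$$

The family $\{s_y\}$ is totally bounded in $L^1(p)$, because $\langle|s_y-s_{y'}|\rangle=|\langle s_y\rangle-\langle s_{y'}\rangle|$. Hence $\mathrm{dist}(\kappa^K,\kappa)\to0$ as $K\to\infty$.

*Continuity.* For $u,u'\in[0,1]$ and $v,v'$ in a fixed compact subset of $(0,1)$,

$$|\mathrm{kl}(u,v)-\mathrm{kl}(u',v')|\le C\big(|u-u'|^{1/2}+|v-v'|\big).\tag{A3}$$

*Concentration.* The mean of $b$ draws without replacement from a population in $[0,1]$ differs from the population mean by more than $t$ with probability at most $2e^{-2bt^2}$ (Hoeffding, 1963). The same bound holds for the uniform error of the empirical cdf of $b$ independent observations (Massart, 1990).

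*Proof of Lemma 1.* For small $|t|$, reweight the output law at each $\mathbf x$ by $1+tg(\mathbf x)\{\mathbb I(Y>y)-s_y(\mathbf x)\}$. The result is a simulator whose POE at $y$ is $\langle s_y\rangle+t\langle gs_y(1-s_y)\rangle$. By unbiasedness, this POE equals

$$E\Big[\widehat P_n(y)\prod_i\big(1+tg(\mathbf X_i)\{\mathbb I(Y_i>y)-s_y(\mathbf X_i)\}\big)\Big].$$

Comparing the coefficients of $t$ gives (4).

For a flat simulator, the indicators at $y_\alpha$ are independent Bernoulli$(\alpha)$ variables, whatever the inputs. Identity (4) with $g=1$ gives $\mathrm{Cov}(\widehat P_n,\bar Z)=\mathrm{Var}(\bar Z)=\alpha(1-\alpha)/n$ at $y_\alpha$. The left side of (5) therefore equals $\{v_n-\alpha(1-\alpha)\}/n$. ∎

### A2 | Proof of Theorem 1(a)

Put $\epsilon_n=4n\exp(-b\eta^2/32)$, which decays faster than every power of $n$. In parts (1)–(4), all bounds are uniform in the simulator and in $r$, and "large $n$" refers to a cutoff that depends only on $\alpha$. This cutoff defines $n_0(\alpha)$. Below it, CMC is unbiased and has $\rho_n=0$.

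**(1) The algorithm is well defined.** For large $n$ we have $N_j\ge a/K\geq b+1$. Consider any fixed pool of at most $n$ runs, with at least $b$ in each stratum. By Hoeffding's bound and a union bound over its data points,

$$\text{the proportion of its blocks at distance more than $\eta/2$ from the pool is at most }\epsilon_n.\tag{A4}$$

Two halves of the pilot are at distance more than $\eta$ only if each is at distance more than $\eta/2$ from their union. Likewise, if $\|\mathcal M_\iota-\mathcal B\|>2\eta$, then every block counted in $c_\iota$ is at distance more than $\eta$ from $\mathcal M_\iota$. Thus $0\le c_\iota-h_\iota\le\epsilon_n$.

It follows that $|\xi_j|\le2n\epsilon_n\le1/K$ for every data set. Also $\sum_j\xi_j=0$. The probabilities in Step 4 are therefore valid.

The estimator gives each main run in stratum $j$ a weight $(1-h\Delta_j/N_j)/n$ for some $h\in[0,1]$, and each other run the weight $1/n$. These weights are positive because $\Delta_j<N_j$. They sum to one because $\sum_j\Delta_j=0$. Hence $\widehat P_n$ is a survival function.

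**(2) Unbiasedness.** Every split of the pilot has the law of $(\mathcal B,\mathcal B')$. Given $\mathcal B$, every block in $\mathcal M_\iota$ has the law of $\mathcal B'$. The first term of $\xi$ therefore has expectation $E[\Delta(1-c_\iota)]$, for any fixed $\iota$, and so $E\xi=E[\Delta(1-h_\iota)]$.

The total number $n_j$ of runs in stratum $j$ then satisfies

$$En_j=n/K+E[\Delta_j-\xi_j]=n/K+E[\Delta_jh_\iota].\tag{A5}$$

Consequently,

$$E\bar Z(y)=\langle s_y\rangle+\frac1n\sum_jE[\Delta_jh_\iota]\,\theta_j(y).$$

Given $\mathcal B$, the runs selected by $\iota$ are independent of $h_\iota$. The correction in Step 5 thus has exactly the last sum as its expectation.

**(3) Comparison with the two-stage estimator.** Let $\mathcal G$ be the event that $\theta_j^{\mathcal B}(y)$ and $\theta_j^{\mathcal M}(y)$ are within $\eta/8$ of $\theta_j(y)$ for all $j$ and $y$. Massart's bound gives $\mathbb P(\mathcal G^c)\le\epsilon_n$. On $\mathcal G$ we have $\|\mathcal M_\iota-\mathcal B\|\le\eta/4+1/b\le\eta/2$. By (A4), $h_\iota\ge1-\epsilon_n$ for every $\iota$, and hence

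$$\sup_y|\widehat P_n(y)-\widetilde P_n(y)|\le\epsilon_n\quad\text{on }\mathcal G.\tag{A6}$$

Define

$$R_n(y)=\frac a{\sqrt n}\sum_j\{\theta_j^{\mathcal M}(y)-\theta_j(y)\}.\tag{A7}$$

Given the pilot, $R_n(y)$ has mean zero and variance $(Ka/n)V(w;\theta(y))\le K/4$. The pilot and final runs contribute $O(\sqrt{Kb/n}+K/\sqrt n)$ to $\sqrt n\{\widetilde P_n(y)-\langle s_y\rangle\}$ in $L^2$. Both estimators lie in $[0,1]$, so (A6) gives

$$\sqrt n\{\widehat P_n(y)-\langle s_y\rangle\}=R_n(y)+O(n^{-1/5})\quad\text{in }L^2.\tag{A8}$$

This proves consistency.

On $\mathcal G$, inequality (A1) gives $\langle|\hat\theta-\theta|\rangle\le\eta$. Therefore

$$|V(w';\theta)-V(w';\hat\theta)|\le K\eta\quad\text{for every design }w'\ge1/K.\tag{A9}$$

Since $w'\equiv1$ is eligible, $V(w;\theta)\le V(1;\theta)+2K\eta$ on $\mathcal G$. Combining this with (A8),

$$v_n=E\,V(w;\theta)+O(n^{-1/5})\le V(1;\theta)+O(K\eta).\tag{A10}$$

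**(4) Inflation.** Put $\delta=\max_j|\theta_j-\alpha|$. Then

$$V(1;\theta)=\alpha(1-\alpha)-\langle(\theta-\alpha)^2\rangle\le\alpha(1-\alpha)-\delta^2/K.\tag{A11}$$

If $\delta>K^{-2}$, then (A10) and (A11) give $v_n\le\alpha(1-\alpha)$ for large $n$.

Now let $\delta\le K^{-2}$. On $\mathcal G$, evaluation at $y_\alpha$ shows that every design $w'$ has

$$\widehat D(w')\le\frac{(\delta+\eta)^2}{\alpha(1-\alpha)}<\frac1K.$$

Only $w'\equiv1$ is then eligible, so $\mathbb P(\Delta\ne0)\le\epsilon_n$.

Let $H$ be the event that $\Delta\neq0$ and some $h_\iota>0$. On $H$ we have $\widehat D(w)\ge r+1/K$ and $\|\mathcal M-\mathcal B\|\le3\eta$. The function $\widehat D$ is bounded by a constant depending on $\alpha$, and $Ka/n=1-O(K/\sqrt n)$. By (A3), on $H$,

$$\Lambda:=\sum_jN_j\,\mathrm{kl}\big(\theta_j^{\mathcal M}(y_\alpha),\theta_j\big)\ge Ka\{\widehat D(w)-O(\sqrt\eta+K^{-2})\}\ge n\Big(r+\frac1{2K}\Big).$$

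Given $\mathcal B$, the exceedance counts of $\mathcal M$ are independent binomial variables. There are at most $(n+1)^K$ count vectors, and each has probability at most $e^{-\Lambda}$. Hence

$$\mathbb P(H)\le(n+1)^Ke^{-n/(2K)}e^{-rn}.\tag{A12}$$

Let $J_i$ be the stratum of run $i$. Put $T=\widehat P_n(y_\alpha)$ and $\Sigma=n^{-1}\sum_i\{\mathbb I(Y_i>y_\alpha)-\theta_{J_i}\}$. The algorithm uses only stratum labels and outputs, so we may apply (4) to $\kappa^K$. This gives $nE[(T-\alpha)\Sigma]=V(1;\theta)$.

The terms of $\Sigma$ are martingale differences. By (A5),

$$nE\Sigma^2=\frac1n\sum_j(En_j)\,\theta_j(1-\theta_j)\ge V(1;\theta)-\mathbb P(H).$$

Expanding the square of $T-\alpha-\Sigma$ now yields

$$v_n\le V(1;\theta)+\mathbb P(H)+nE(T-\alpha-\Sigma)^2.$$

We have $T-\alpha-\Sigma=\{T-\bar Z(y_\alpha)\}+n^{-1}\sum_i(\theta_{J_i}-\alpha)$. The first term vanishes off $H$. In the second, the pilot and the proportional part of the main sample sum to zero. Thus

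$$|T-\alpha-\Sigma|\le\mathbb I(H)+2\delta\,\mathbb I(\Delta\ne0)+K\delta/n .$$

Together with (A11), this gives

$$v_n\le\alpha(1-\alpha)-\delta^2\Big(\frac1K-12n\epsilon_n-\frac{3K^2}n\Big)+4n\,\mathbb P(H).$$

For large $n$ the bracket is positive, and (A12) bounds the last term by $\alpha(1-\alpha)e^{-rn}$. Hence $\rho_n\le e^{-rn}$.

**(5) The limit.** Run the algorithm on $\kappa_n$, where $\mathrm{dist}(\kappa_n,\kappa)\to0$. Let $s_y$, $s$, $D$ and $V_r$ refer to $\kappa$. Stratum averaging is a contraction in $L^1(p)$. Therefore, uniformly on $\mathcal G$, we have $\sup_y\langle|\theta^{\mathcal B}(y)-s_y|\rangle\to0$. By (A1), also $\langle|\hat\theta-s|\rangle\to0$. In particular, $V(1;\hat\theta)\to V_{\rm prop}$.

Take any design $w^\circ$ with $D(w^\circ)>r$, and put $w^\lambda=(1-\lambda)w^\circ+\lambda$. For small $\lambda>0$,

$$D(w^\lambda)\ge(1-\lambda)D(w^\circ)>r,\qquad V(w^\lambda;s)\le V(w^\circ;s)/(1-\lambda).$$

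Average $w^\lambda$ over the strata and round it to an allocation $w^{(n)}$. Then $w^{(n)}\to w^\lambda$ in $L^1(p)$, and eventually $w^{(n)}\ge\lambda/2$.

The function $\mathrm{kl}(\cdot,\alpha)$ is bounded and uniformly continuous, and $w^\lambda$ is integrable. It follows that $\widehat D(w^{(n)})\to D(w^\lambda)$ and $V(w^{(n)};\hat\theta)\to V(w^\lambda;s)$, uniformly on $\mathcal G$. So $w^{(n)}$ is eventually eligible.

By (A9), the chosen design satisfies $V(w;\theta)\le V_r+o(1)$ on $\mathcal G$. Then (A10) gives $\limsup v_n(\kappa_n)\le V_r$.

Finally let $\kappa_n=\kappa$. On $\mathcal G$, either $w\equiv1$ or, by (A2) and (A3), $D(w)\ge\widehat D(w)-O(\sqrt\eta)>r$. In both cases $V(w;\theta)\ge V(w;s)\ge V_r$. Thus $V(w;\theta)\to V_r$ uniformly on $\mathcal G$, and $v_n(\kappa)\to V_r$. ∎

### A3 | Proof of Theorem 1(b)

We may assume that $V_r(\kappa)>0$. We may also assume that $r<\infty$, since by Corollary 1 the value $r=\infty$ can be replaced by any large finite value. In this proof $K$ is fixed, and all designs and auxiliary simulators are constant on strata.

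**(1) A family of nearby simulators.** Choose $K\ge2$ with $\mathrm{dist}(\kappa^K,\kappa)<\varepsilon/2$, and fix $0<\lambda<\min(\varepsilon/4,1)$. Let $G$ be a continuous law with mass $\alpha$ above $A$ and mass $1-\alpha$ below $-A$, where $A>|y_\alpha|$. Put $\kappa^\dagger=(1-\lambda)\kappa^K+\lambda G$.

For $|y|\le A$, the conditional POE of $\kappa^\dagger$ is $(1-\lambda)\theta(y)+\lambda\alpha$. Its quantile is therefore $y_\alpha$, and its conditional POE there is

$$\vartheta=(1-\lambda)\theta+\lambda\alpha\in(0,1)^K.$$

Concavity gives $V(w;\vartheta)\ge(1-\lambda)V(w;\theta)$. Convexity gives $D_y(w;\kappa^\dagger)\le(1-\lambda)D_y(w;\kappa^K)$ for $|y|\le A$.

Take $A$ so large that restricting $y$ to $[-A,A]$ changes $D(w;\kappa^K)$ by at most $\lambda r/2$, for every $w$. This is possible by (A3), since there are finitely many strata. Then

$$D(w;\kappa^\dagger)\le(1-\lambda)D(w;\kappa^K)+\lambda r/2.$$

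So $D(w;\kappa^\dagger)>r(1-\lambda/2)$ implies $D(w;\kappa^K)>r$.

By (A1)–(A3), there is $\gamma>0$ with the following property. Suppose that the stratum cdfs of $\kappa'$ are uniformly within $\gamma$ of those of $\kappa^\dagger$. Then $\mathrm{dist}(\kappa',\kappa)<\varepsilon$, and the conditional POE $t$ of $\kappa'$ at its own quantile satisfies

$$t_j(1-t_j)\ge(1-\lambda)\vartheta_j(1-\vartheta_j)\quad\text{for all }j.\tag{A13}$$

In addition,

$$V(w;\vartheta)\ge(1-\lambda)V_r(\kappa)\quad\text{if $w\equiv1$ or }D(w;\kappa')\ge r.\tag{A14}$$

Within distance $\gamma/2$ we can find a simulator whose stratum densities $g_1,\dots,g_K$ are positive, real analytic and linearly independent. To do so, convolve each stratum law with a narrow normal law, and mix the $j$th with $N(j,1)$ using a small common weight. The Gram determinant of the resulting densities is a polynomial in that weight and is nonzero at weight one. It therefore vanishes for only finitely many weights.

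Let $y_0$ be the quantile of this simulator, and let $t^0$ be its conditional POE at $y_0$. For $t\in(0,1)^K$, define $\kappa_t$ by rescaling $g_j$ above and below $y_0$ so that its mass above $y_0$ is $t_j$.

Let $\phi$ be a smooth probability density on the hyperplane $\{\langle t\rangle=\alpha\}$. Choose its support to be compact, inside $(0,1)^K$ and within $\gamma/2$ of $t^0$. For $t$ in this support, $\kappa_t$ has quantile $y_0$ and satisfies (A13) and (A14).

**(2) The realized design.** Fix such a $t$, and write $t_j(y)$ for the conditional POE of $\kappa_t$. Let $n_j$ be the number of runs in stratum $j$, and put $W_n=(Kn_j/n)_j$. We claim that every weak limit of $W_n$ is supported on

$$\{1\}\cup\{w:D(w;\kappa_t)\ge r\}.\tag{A15}$$

Fix $y$. Rescale each stratum law above and below $y$ so that its mass above $y$ is $\alpha$. The resulting simulator is flat and has quantile $y$.

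Under $\kappa_t$, the log likelihood ratio of $\kappa_t$ to this flat simulator is $nD_y(W_n)$ plus a martingale with bounded increments. It therefore equals $nD_y(W_n)+O_P(\sqrt n)$. A change of measure, (5) and Markov's inequality give, for every $\zeta>0$,

$$\mathbb P_t\big(D_y(W_n)<r-\zeta,\ |\widehat P_n(y)-\bar Z(y)|>\zeta\big)\le o(1)+e^{n(r-\zeta/2)}\rho_n/\zeta^2\to0 .$$

By consistency, $\widehat P_n(y)\to\langle t(y)\rangle$ in probability. By the martingale law of large numbers, $\bar Z(y)-\langle W_nt(y)\rangle\to0$ in probability. The portmanteau theorem now shows that any weak limit $W$ satisfies, almost surely and for every rational $y$,

$$D_y(W)\ge r\quad\text{or}\quad\langle(W-1)\,t(y)\rangle=0.$$

Suppose that $W\ne1$. On either side of $y_0$, the derivative of $y\mapsto\langle(W-1)t(y)\rangle$ is a nontrivial linear combination of the analytic functions $g_j$. This continuous function of $y$ therefore vanishes on no interval. Hence $D_y(W)\ge r$ on a dense set, and by continuity for all $y$. This proves the claim.

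The function $w\mapsto1/V(w;\vartheta)$ is continuous on the simplex of designs and is zero on its boundary. Let $E$ now denote expectation with $t$ drawn from $\phi$. By (A14), (A15) and the reverse Fatou lemma,

$$\limsup_nE\Big[\frac1{V(W_n;\vartheta)}\Big]\le\frac1{(1-\lambda)V_r(\kappa)}.\tag{A16}$$

**(3) An information inequality for the realized design.** Put $T=\widehat P_n(y_0)$, and let $F_j$ count the exceedances of $y_0$ in stratum $j$. Let $\nu$ be the law of the history under $\kappa_{t^0}$. The likelihood of $\kappa_t$ relative to $\nu$ is

$$L(t)=\prod_j\Big(\frac{t_j}{t^0_j}\Big)^{F_j}\Big(\frac{1-t_j}{1-t_j^0}\Big)^{n_j-F_j}.$$

For all $t\in(0,1)^K$, we have $\int L\,d\nu=1$ and $\int TL\,d\nu=\langle t\rangle$. Write $\partial_z$ for the derivative in $t$ along a direction $z$. For the all-ones direction,

$$\int(T-\alpha)\,\partial_1L\,d\nu=1,\qquad\int\partial_1^2L\,d\nu=0.$$

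Choose a direction that depends on the history:

$$z_j=\frac{\vartheta_j(1-\vartheta_j)}{W_{n,j}\,V(W_n;\vartheta)}.$$

If some $n_j=0$, take instead $z$ equal to $K$ in one such coordinate and $0$ elsewhere. In both cases $0\le z_j\le K$ and $\langle z\rangle=1$. So $u=z-1$ is bounded and tangent to the hyperplane, and it does not depend on $t$.

Put $S=\partial_z\log L$. Integrate by parts on the hyperplane, separately for each history. This gives

$$E[(T-\alpha)S]=1-\iint(T-\alpha)L\,\partial_u\phi\;d\nu\,dt=1+O(n^{-1/2}),$$

because the bound on $\rho_n$ gives $E_t|T-\alpha|=O(n^{-1/2})$ on the support of $\phi$.

Next, $E_t|F_j-n_jt_j|\le\sqrt n$, so $\int|\partial_1L|\,d\nu=O(\sqrt n)$. Using $\partial_z^2=\partial_1^2+2\partial_u\partial_1+\partial_u^2$ and integrating by parts again,

$$E\Big[\frac{\partial_z^2L}L\Big]=\iint\big(-2\,\partial_1L\,\partial_u\phi+L\,\partial_u^2\phi\big)\,d\nu\,dt=O(\sqrt n).$$

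Direct differentiation gives

$$\frac{\partial_z^2L}{L}=S^2-\sum_jz_j^2\Big\{\frac{F_j}{t_j^2}+\frac{n_j-F_j}{(1-t_j)^2}\Big\}.$$

The expression in braces equals $n_j/\{t_j(1-t_j)\}+O(|F_j-n_jt_j|)$. By (A13) and the choice of $z$,

$$ES^2\le\frac n{1-\lambda}\,E\Big[\frac1{V(W_n;\vartheta)}\Big]+O(\sqrt n).$$

The Cauchy–Schwarz inequality and (A16) yield

$$\liminf_n nE(T-\alpha)^2\ge(1-\lambda)^2V_r(\kappa).$$

The quantity $nE(T-\alpha)^2$ is the $\phi$-average of $v_n(\kappa_t)$, and every $\kappa_t$ involved is within distance $\varepsilon$ of $\kappa$. Letting $\lambda\downarrow0$ completes the proof. ∎

### A4 | Proof of Corollary 1

As $y\to\infty$, dominated convergence gives $D_y(w)\to\log\{1/(1-\alpha)\}$. So $D(w)$ never exceeds this number, which proves the first claim.

The Cauchy–Schwarz inequality gives $V_r\ge V_*$. If $s$ is almost surely constant, then $V_{\rm prop}=V_*$ and the second claim follows.

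Otherwise, (A1) with $u\equiv\alpha$ gives $\langle|s-\alpha|\rangle\le2\langle|s_y-\alpha|\rangle$ for every $y$. Pinsker's inequality then yields $D(1)\ge\langle|s-\alpha|\rangle^2/2>0$. For $t>0$, the design $w=(\sigma+t)/\langle\sigma+t\rangle$ is bounded away from zero, so $D(w)>0$. It has $V(w;s)\le\langle\sigma\rangle(\langle\sigma\rangle+t)$. Let $r\downarrow0$ and then $t\downarrow0$. ∎

### A5 | Proof of Theorem 2

**(1) Finite-sample bound.** The allocation exists, because rounding up the $K$ lower bounds adds at most $K$ to their sum $K(a-1)$. Given the pilot, the main-stage frequencies are unbiased. Hence (7) is unbiased, and

$$v_n=\frac MnV(1;\theta)+\frac\ell n\,\alpha(1-\alpha)+\frac{Ka}n\,E\,V(w;\theta).\tag{A17}$$

The quantity $M\langle|\theta^{\mathcal B}(y_\alpha)-\theta|\rangle$ is a maximum over $2^K$ choices of signs. Each choice gives a sum of independent centered variables bounded by one, with total variance at most $M\alpha$. By Bernstein's inequality, each such sum exceeds $\sqrt{2M\alpha x}+2x/3$ with probability at most $e^{-x}$. Combining this with (A1),

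$$\mathbb P\big(\langle|\hat\theta-\theta|\rangle>\omega\big)\le2^Ke^{-x}\le\tau/n.$$

Suppose that $\langle|\hat\theta-\theta|\rangle\le\omega$. If the certificate in Step 2 is accepted, then

$$V(w;\theta)\le\frac a{a-1}\langle u\rangle\Big\langle\frac{\hat\theta(1-\hat\theta)+|\hat\theta-\theta|}{u}\Big\rangle\le U\le\alpha(1-\alpha).$$

If it is rejected, then $V(w;\theta)=V(1;\theta)\le\alpha(1-\alpha)<U$. In either case, $V(w;\theta)\le\min\{\alpha(1-\alpha),U\}$.

The map $t\mapsto\sqrt{t(1-t)}$ changes by at most $|t-t'|^{1/2}$ between $t$ and $t'$. Hence $\langle u\rangle\le\bar\sigma_K+2\sqrt\omega$ on the same event.

On the complementary event, $w\ge1/a$ gives $V(w;\theta)\le n\alpha(1-\alpha)$. Substituting these bounds into (A17) proves (a).

**(2) The limit.** With the parameters in (b), we have $x=o(n)$, $M=o(n)$, $a\to\infty$, $\omega\to0$ and $\bar\sigma_K\to\langle\sigma\rangle$. Part (a) gives $\limsup v_n\le V_*$. By (A2), $V(w;\theta)\ge V_*$ always holds. Therefore $v_n\to V_*$, and $V(w;\theta)\to V_*$ in probability.

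Finally, $\omega\ge3\sqrt{\alpha/n}$ implies $\min_jw_j\ge cn^{-1/4}$ for a constant $c>0$. The variance at every threshold is thus $O(n^{-3/4})$, which proves consistency. ∎

### A6 | Proof of Theorem 3

Let $\bar q=n^{-1}\sum_i\mathbb P_\kappa(\mathbf X_i\in\cdot)$. Identity (4) and the Cauchy–Schwarz inequality give

$$\langle g\sigma^2\rangle^2\le v_n\int g^2\sigma^2\,d\bar q.\tag{A18}$$

Taking $g=\mathbb I(\sigma\ge t)/\sigma$ and letting $t\downarrow0$ proves $v_n\ge V_*$.

For the second bound, assume $\rho_n<\infty$ and put $\chi^2=\rho_n(1-\alpha)^{2-n}$. We show that every measurable $g$ with values in $[0,1]$ satisfies

$$\Big|\langle g\rangle-\int g\,d\bar q\Big|\le\chi\Big(\int g^2\,d\bar q\Big)^{1/2}.\tag{A19}$$

For $y>1$, define $\kappa'$ by replacing the output of $\kappa$ with a uniform variable on $[y-1,y]$. The replacement is made whenever the output exceeds $y$, and also independently with probability $1/y$. As $y\to\infty$, the corresponding measure $\bar q'$ converges to $\bar q$ in total variation. It therefore suffices to prove (A19) for $\bar q'$.

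For a function $u$ with values in $[0,1]$, let $\kappa'_u$ replace the output of $\kappa'$ at $\mathbf x$ by a uniform variable on $(y,y+1]$, with probability $u(\mathbf x)$. Put $Q=\widehat P_n(y)-\bar Z(y)$. Under $\kappa'$, the nonnegative variable $\widehat P_n(y)$ has mean zero, so $Q=0$ almost surely.

Let $E^{(i)}$ denote expectation when exactly the $i$th output is replaced. Under $E^{(i)}$, the input $\mathbf X_i$ has the same law as under $\kappa'$. Take $u=tg$. The expectation of $Q$ is then a polynomial in $t$, and computing its linear coefficient in two ways gives

$$\langle g\rangle-\int g\,d\bar q'=\sum_iE^{(i)}[g(\mathbf X_i)Q].\tag{A20}$$

For $u\equiv\alpha$, the simulator $\kappa'_u$ is flat and has quantile $y$. Keeping only the histories with exactly one replacement in (5),

$$\alpha(1-\alpha)^{n-1}\sum_iE^{(i)}Q^2\le\rho_n\,\alpha(1-\alpha)/n.$$

Applying the Cauchy–Schwarz inequality to (A20) now proves (A19).

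Put $B=\int\sigma^2d\bar q$. Since $\sigma^4\le\sigma^2/4$, inequality (A19) with $g=\sigma^2$ gives $B\le V_{\rm prop}+\chi\sqrt B/2$. Hence $\sqrt B\le\sqrt{V_{\rm prop}}+\chi/2$. If $V_{\rm prop}>0$, then (A18) with $g=1$ gives

$$\sqrt{v_n}\ge\frac{V_{\rm prop}}{\sqrt{V_{\rm prop}}+\chi/2}\ge\sqrt{V_{\rm prop}}-\chi/2.$$

The case $V_{\rm prop}=0$ is trivial. ∎

### A7 | Proof of Corollary 2

Fix $t$ and put $y_n=y_\alpha+t/\sqrt n$. For both algorithms,

$$\sqrt n\{\widehat P_n(y_n)-\langle s_{y_n}\rangle\}=R_n(y_n)+o_P(1),$$

with $R_n$ as in (A7). For Algorithm 1 this is (A8). For Algorithm 2 it holds because the runs outside $\mathcal M$ contribute a centered term with variance $O(1-Ka/n)$.

For both algorithms, $\min_jw_j\ge cn^{-1/4}$ and $V(w;\theta)\to V$ in probability, by Appendices A2 and A5. Given the pilot, $R_n(y_n)$ is a sum of independent centered terms bounded by $1/(\sqrt n\min_jw_j)$, which tends to zero. Its conditional variance is $(Ka/n)V(w;\theta(y_n))$. By monotonicity in $y$,

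$$|V(w;\theta(y_n))-V(w;\theta)|\le\frac{|\langle s_{y_n}\rangle-\alpha|}{\min_jw_j}\to0.$$

The Lindeberg theorem, applied conditionally, shows that $R_n(y_n)$ converges in distribution to $N(0,V)$.

Finally, $\{\hat y_n\le y_n\}=\{\widehat P_n(y_n)\le\alpha\}$ and $\sqrt n(\alpha-\langle s_{y_n}\rangle)\to tf$. Hence

$$\mathbb P\{\sqrt n(\hat y_n-y_\alpha)\le t\}\to\mathbb P\{N(0,V)\le tf\}$$

at every continuity point of the limit. ∎
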